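\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ren}{\mathsf{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Limits of Privacy for Free: Wireless Federated Learning Against Eavesdropping Coalitions, for All Codes and Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At low signal-to-noise ratio (SNR), uncoded over-the-air federated learning is known to be differentially private at no cost in accuracy. This guarantee concerns a single noisy receiver. We ask whether coding, feedback or secret keys can preserve it against an adversary that hears the devices better and colludes with some of them. We consider $K$ devices with $D$ records and energy $E$ each, a model of dimension $d$, worst-case data, and an equal-gain Gaussian multiple-access channel with feedback. We first prove that information-theoretic secure aggregation is incompatible with order-optimal accuracy when $d/K^2\ll E\ll d$. For every such order-optimal protocol, whatever its keys, an observer of the transmitted waveforms helped by a constant number of devices can detect, with constant advantage, that two other devices have exchanged their data. We then determine when $\rho$-zero-concentrated differential privacy is free, up to a constant factor in the error, against coalitions of up to $K/2$ devices that have $m$ Gaussian-fading antennas with noise power $\nu$. For smooth Polyak--\L{}ojasiewicz losses with bounded sample gradients and bounded condition number, with $E\gg d/K^2$, $\rho\le d/4$, and $m$ and $K$ at least logarithmically large, this happens if and only if $\rho D^2\gtrsim E+(1/d+K/(md)+\nu/(mE))^{-1}$. Uncoded transmission with Gaussian masks and adaptive power control attains this threshold.
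\end{abstract}

\section{Introduction}
In wireless federated learning (FL), the channel can add the devices' updates before the server sees them. Aligned waveforms add in amplitude. As a result, $K$ devices that each spend energy $E$ can deliver the average of $d$-dimensional unit vectors with mean squared error $d/(K^2E)$. This error can be small even when the SNR per coordinate, $E/d$, is far below one.

Liu and Simeone \cite{LS} showed that the same low-SNR regime provides differential privacy (DP) \cite{DR} ``for free'': below a power threshold, the receiver noise already hides each record. The guarantee depends on what the adversary receives. A server may own more antennas than it declares, and devices may overhear their neighbors. Curious devices are listed in \cite{LS} as an open direction. In a wired network, one would encrypt the updates so that only their sum can be read.

This paper proves that, at low SNR, information-theoretic encryption of this kind cannot keep the accuracy of over-the-air aggregation. Order-optimal accuracy forces devices to encode their data in nearly the same way, so a few devices' encoders suffice to read another device's waveform. Quantifying this fact gives a necessary and sufficient condition for free privacy that applies to all interactive protocols with arbitrary pre-shared keys.

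\subsection{Channel Noise as a Privacy Mechanism}
Computation over multiple-access channels was developed in \cite{NG}. Converse results for estimation over such channels, without privacy constraints, appear in \cite{Gastpar,LBO}. Receiver noise was proposed as a DP mechanism in \cite{LS,Seif,Koda}. Among these works, \cite{LS} optimizes the power across iterations and identifies the free-privacy threshold of uncoded transmission.

A server with several antennas can partly separate the devices. For linear transceivers, reference \cite{LYZ} shows that artificial noise may then be needed. Reference \cite{Liang} recovers free privacy with several antennas by trusting the server and protecting only the final model.

\subsection{Masking and Secure Aggregation}
Secure aggregation hides the updates behind masks that cancel modulo an integer \cite{Bonawitz}. Sending a modular symbol reliably takes at least constant energy, so this method does not directly apply when $E\ll d$. Real-valued substitutes include pairwise Gaussian masks \cite{GOPA}, their over-the-air versions \cite{Liao,MW}, and friendly jamming \cite{Frey}. These substitutes leak information or use much of the power.

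Each of these works analyzes a chosen family of transmitters. To our knowledge, it was not known whether a nonlinear, interactive or keyed design could avoid both drawbacks.

\subsection{Contributions and Organization}
All results concern equal channel gains to the server, worst-case data, and computationally unbounded adversaries. The \emph{price} of a protocol is its error divided by that of non-private uncoded aggregation with the same energy.

\noindent $\bullet$ {\bf No free secure aggregation at low SNR:} Let $d/K^2\ll E\ll d$. No protocol of bounded price hides which device holds which data from an observer of the waveforms who is helped by a bounded number of devices (Theorem~\ref{thm:sa}). For $d/K\le E\le d/2$, perfect secure aggregation against $\tau$ colluders has price at least of order $\min\{\tau,(d/E)^{1/3}\}$.

\noindent $\bullet$ {\bf The free-privacy region:} We identify, up to constants, when zero-concentrated DP has bounded price against coalitions of up to $K/2$ devices with a Gaussian-fading antenna array (Theorem~\ref{thm:dp} and Corollary~\ref{cor:free}). We assume $E\gg d/K^2$, a privacy parameter of at most $d/4$, and at least logarithmically many antennas and devices. The bandwidth, the number of rounds and the keys are unrestricted, and the fading may be static.

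\noindent $\bullet$ {\bf Optimality of Gaussian masks:} For losses with bounded condition number, the whole region is attained by combining the masks of \cite{GOPA,Liao} with geometric power control as in \cite{LS}. These ingredients are known. The main new result is the converse.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:sa} treats secure aggregation and Section~\ref{sec:dp} treats DP. Section~\ref{sec:end} discusses what remains open. The longer proofs are in the Appendix.

\section{Models and Definitions}\label{sec:model}
Information is measured in nats. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants with subscripts are fixed.

\subsection{Learning Problem}
Device $k\in\{1,\dots,K\}$ holds a data set $\cD_k$ of $D$ records. The goal is to minimize
\begin{equation}
F(w)=\frac1{KD}\sum_{k=1}^K\sum_{z\in\cD_k}f(w;z)+R(w),\qquad w\in\mathbb R^d,
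\end{equation}
where $R$ is a public regularizer. We use the loss assumptions of \cite{LS}.

\begin{assumption}[Losses]\label{as:loss}
For all data sets, $F$ has an $L$-Lipschitz gradient and satisfies the Polyak--\L{}ojasiewicz (PL) inequality $\|\nabla F\|^2\ge2\mu(F-F^*)$. Moreover, $\|\nabla f(w;z)\|\le\gamma$ for all $w$ and $z$. We write $\kappa=L/\mu\ge1$.
\end{assumption}

The simplest instance is \emph{aggregation}, in which $\|z\|\le\gamma$, $f(w;z)=-\ip wz$ and $R(w)=\mu\|w\|^2/2$. Here $F(w)-F^*=\|\mu w-\bar z\|^2/(2\mu)$, where $\bar z$ is the average record. Our lower bounds use only this instance, rescaled so that $\gamma=\mu=1$.

\subsection{Communication Model}
The server holds a random variable $\omega_0$, and device $k$ holds a key $\omega_k$ that includes a copy of $\omega_0$. The collection $\omega$ has an arbitrary joint law and is independent of the data and of the channels. It covers local randomness, public randomness and keys from a trusted dealer.

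In channel use $i=1,\dots,N$, device $k$ sends $x_{k,i}=\varphi_{k,i}(\cD_k,\omega_k,y_{<i})$, and the server receives
\begin{equation}
\text{(Uplink)}\quad y_i=\sum_{k=1}^Kx_{k,i}+Z_i,
\end{equation}
with independent $Z_i\sim\cN(0,1)$. The server outputs a function $\hat w$ of $(y,\omega_0)$. The length $N$ and the measurable encoders $\varphi_{k,i}$ are arbitrary, subject to
\begin{equation}\label{eq:energy}
\text{(Energy constraint)}\quad \EE\Big[\sup_{\cD_k,y}\sum_{i}\varphi_{k,i}(\cD_k,\omega_k,y_{<i})^2\Big]\le E.
\end{equation}
This model includes orthogonal access, digital codes, Gaussian artificial noise and every downlink strategy.

\begin{definition}[Price]
The price of a protocol is
\begin{equation}
\Phi=\frac{2\mu K^2E}{\gamma^2d}\,\sup_{\cD_1,\dots,\cD_K}\EE[F(\hat w)-F^*].
\end{equation}
\end{definition}

For aggregation, price $\Phi$ means worst-case mean squared error $\Phi d/(K^2E)$. Uncoded transmission of the local averages has price one.

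\subsection{Threat Model and Differential Privacy}
The adversary consists of the server and a coalition $\cC$ of devices. All parties follow the protocol. The adversary's \emph{view} contains $y$, the keys $\omega_\cC=(\omega_0,(\omega_k)_{k\in\cC})$, and the output of one of two eavesdroppers.

The \emph{ideal eavesdropper} observes all waveforms $x_1,\dots,x_K$, as is usual in secure aggregation. The \emph{array eavesdropper} observes
\begin{equation}
\text{(Array)}\quad u_i=\sum_{k=1}^Kg_{k,i}x_{k,i}+\sqrt\nu\,Z_i'\in\mathbb R^m,
\end{equation}
where $\nu\ge0$ and the $Z_i'$ are independent standard Gaussian vectors. The adversary knows the fading vectors $g_{k,i}$. The protocol has no access to them or to $u$.

\begin{assumption}[Fading]\label{as:fading}
The channel uses are divided into $B$ blocks, within each of which the fading is constant. The processes $(g_{k,i})_i$ are centered Gaussian and independent across devices, with $g_{k,i}\sim\cN(0,I_m)$ and arbitrary correlation across blocks. For a given outage level $\beta\in(0,1/4]$, we have $\min\{m,K\}\ge C_0\ln(KB/\beta)$, where $C_0$ is a large absolute constant.
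\end{assumption}

We will show that the strength of the eavesdropper is measured by
\begin{equation}\label{eq:Lambda}
\text{(Exposure)}\quad \Lambda=\Big(\frac1d+\frac K{md}+\frac\nu{mE}\Big)^{-1}.
\end{equation}
For the ideal eavesdropper we set $\Lambda=d$.

\begin{definition}[Privacy]
A protocol is $\rho$-private if, for each coalition with $|\cC|\le K/2$, the following holds for all fading realizations outside a set of probability at most $\beta$. Whenever two global data sets differ in one record of a device outside $\cC$, the corresponding laws $P,Q$ of the view satisfy $\Ren_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$. Here $\Ren_\alpha$ is the R\'enyi divergence. For the ideal eavesdropper there is no fading and no exceptional set.
\end{definition}

This is zero-concentrated DP (zCDP) \cite{BS}. The parameter $\rho$ adds under adaptive composition, and changing $r$ records gives $\Ren_\alpha\le\alpha r^2\rho$ \cite{BS}. The quantity constrained in \cite[Lemma 3]{LS} is precisely a zCDP parameter. With unit gains and local gradient bound $\gamma$, the free-privacy condition of \cite{LS} reads $\rho D^2>2E$.

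The next lemma records two baselines. In particular, bounded price is the same as order-optimal aggregation error at low SNR.

\begin{lemma}[Baselines]\label{lem:base}
Let an aggregation protocol have price at most $\Phi$, where $\Phi>0$.

(a) If $d/K^2\le E\le d/2$, then $\Phi\ge1/22$.

(b) If the protocol is $\rho$-private, $\rho\le d/4$ and $\Phi\le K^2E/(4d)$, then $E\le43\,\Phi\rho D^2$.
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:base}.

\section{Secure Aggregation}\label{sec:sa}
This section shows that accuracy alone forces some waveform to be readable. We first introduce the tool used to read it.

\subsection{Width and Test Vectors}
For a square-integrable random vector $X\in\mathbb R^N$ and a random variable $\cF$, define
\begin{equation}
\text{(Width)}\quad W(X|\cF)=\sup\EE\ip GX.
\end{equation}
The supremum is over all $G\sim\cN(0,I_N)$, on extensions of the probability space, that are independent of $\cF$. Such couplings have been used to prove information inequalities in \cite{BWO,JLiu}. By definition, $W$ is a seminorm in $X$. It does not decrease when $\cF$ is replaced by a function of $\cF$.

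Let $\xi$ take values in $\{\pm1\}^d$. A function $b=b(\xi,\cF)\in\mathbb R^N$ is a \emph{test vector} for $(\xi,\cF)$ if, almost surely,
\begin{equation}\label{eq:test}
\EE[e^{\ip vb}\,|\,\cF]\le e^{\|v\|^2/2}\quad\text{for all }v\in\mathbb R^N.
\end{equation}

\begin{lemma}[Width and Information]\label{lem:width}
(a) If $V=X+sZ'$, with $s>0$ and $Z'$ standard Gaussian and independent of $(X,\cF)$, then $W(X|\cF)\ge2s\,I(X;V|\cF)$.

(b) Every test vector satisfies $\EE\|b\|^2\le2d$. If $X$ is a function of $(\xi,\cF)$, then
\[
W(X|\cF)\le\sup_b\EE\ip bX\le\sqrt{2d\,\EE\|X\|^2},
\]
where the supremum is over test vectors.

(c) Let $b$ be a test vector, and let $X$ be any square-integrable random vector with $\EE\ip bX\ge\Delta>0$. Let $V=X+Z'$, where $Z'$ is centered Gaussian with covariance at most $s^2I$, $s\ge0$, and is independent of $(\xi,\cF,X)$. Then
\[
I(\xi;V|\cF)\ge\frac{\Delta^2}{2(\EE\|X\|^2+2ds^2)}.
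\]
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:width}.

Mutual information may be large for a sum of waveforms and small for each summand. Width obeys the triangle inequality. Lemma~\ref{lem:width} lets us convert information about a sum into width, pass to one summand, and convert back. None of these steps depends on $N$.

\subsection{Exposure Analysis}
Set $p=1$ if $KE\ge d$, and $p=2$ otherwise. We use the following random data.

\begin{definition}[Clustered Data]\label{def:prior}
There are $M$ independent \emph{groups}, each made of $n$ \emph{clusters} of $q$ devices. Each cluster has a vector $\xi\in\{\pm1\}^d$, and all its records equal $\xi/\sqrt d$. The other devices are \emph{idle}: their records are zero, but they still run the protocol.

If $p=2$, each group has a uniform \emph{center} $\theta\in\{\pm1\}^d$. Its cluster vectors are obtained independently by flipping each coordinate of $\theta$ independently with probability $1/4$. If $p=1$, then $n=1$, the cluster vector is uniform, and $\theta$ denotes a constant.
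\end{definition}

\begin{lemma}[Accuracy Forces Exposure]\label{lem:main}
There are absolute constants $c_0,c_1,C_1>0$ with the following property. Let an aggregation protocol have price at most $\Phi$, where $\Phi\ge1$ and
\begin{equation}\label{eq:cond}
\Phi^{3p}\le c_0\frac dE,\qquad\text{and, if }p=2,\quad\Phi^3\le c_0\frac{K^2E}d.
\end{equation}
Then there are clustered data on at most $K/2$ devices, with $q=\lceil C_1\Phi^p\rceil$, for which the following holds. Some cluster, with vector $\xi$ and center $\theta$, contains a set $\cC'$ and a device $k\notin\cC'$ such that
\begin{equation}\label{eq:corr}
\EE\ip b{x_k}\ge c_1\sqrt{dE/\Phi^p}
\end{equation}
for a test vector $b$ for $(\xi,\cG)$, where $\cG=(\theta,y,\omega_{\cC'})$.
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:main}.

The left side of \eqref{eq:corr} never exceeds $\sqrt{2dE}$. For bounded price, the waveform of device $k$ therefore has constant correlation with a template of its data. The template can be computed without the key of device $k$.

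\subsection{Impossibility at Low SNR}
\begin{theorem}\label{thm:sa}
Let an aggregation protocol have price at most $\Phi$, where $\Phi\ge1$ satisfies \eqref{eq:cond} with $c_0$ sufficiently small. Then there are a coalition of at most $2C_1\Phi^p$ devices, two devices outside it, and a global data set with the following property. Exchanging the data of the two devices changes the law of the view, under the ideal eavesdropper, by at least $c\,\Phi^{-2p}$ in total variation.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:main} and let $O=(\cG,x_k)$. Lemma~\ref{lem:width}(c) with $s=0$ gives
\[
H(\xi|O)\le H(\xi|\theta)-\frac{c_1^2d}{2\Phi^p}.
\]
Consider a second experiment in which the data of device $k$ and of one idle device are exchanged. Now $O$ is a function of $(\theta,y,\omega)$, and $\xi$ is still held by $q$ devices. Given $\theta$, the vector $\xi$ is independent of the keys and of the other clusters. Fact (F2) of Appendix~\ref{app:base} therefore gives
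\[
H'(\xi|O)\ge H(\xi|\theta)-q^2E/2,
\]
where the prime refers to the second experiment. By \eqref{eq:cond}, $q^2E/2\le2C_1^2c_0d/\Phi^p$. For small $c_0$, the two conditional entropies thus differ by at least $c_1^2d/(4\Phi^p)$.

Let $\eta$ be the total variation distance between the two laws of $(\xi,O)$. Couple them so that they agree with probability $1-\eta$. Conditioning on the indicator of agreement lowers either entropy by at most the binary entropy $h(\eta)\le2\sqrt\eta$. After this conditioning, the entropies differ by at most $\eta d\ln2$. Hence
\[
\frac{c_1^2d}{4\Phi^p}\le\eta d\ln2+2\sqrt\eta\le3d\sqrt\eta,
\]
so $\eta\ge c\Phi^{-2p}$. By convexity of total variation, some realization of the clustered data gives at least this distance between the views of $\cC'$.
\end{IEEEproof}

Call an aggregation protocol \emph{$(\tau,\eta)$-secure} if the following holds for every coalition of at most $\tau$ devices with the ideal eavesdropper. Any two global data sets that agree on the coalition and have the same average produce views within total variation $\eta$. An exchange preserves the average, so Theorem~\ref{thm:sa} and Lemma~\ref{lem:base}(a) give the next statement.

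\begin{corollary}
If $E/d\to0$, $K^2E/d\to\infty$, $\tau\to\infty$ and $\eta\to0$, then the price of $(\tau,\eta)$-secure protocols tends to infinity. If $d/K\le E\le d/2$, then every $(\tau,0)$-secure protocol has price at least $c\min\{\tau,(d/E)^{1/3}\}$.
\end{corollary}

Three features of Theorem~\ref{thm:sa} deserve mention. The size of the coalition does not grow with $K$ or $d$. Longer keys and more rounds do not help. Finally, the theorem also rules out anonymity of the data sets, which is a weaker requirement than secure aggregation.

\section{Differential Privacy}\label{sec:dp}
We now allow either eavesdropper, and impose Assumption~\ref{as:fading} in the array case. The relevant parameter is
\begin{equation}
\text{(Privacy load)}\quad\Gamma=\frac{E+\Lambda}{\rho D^2}.
\end{equation}
We first analyze masked gradient descent and then give a converse for all protocols.

In iteration $t=1,\dots,T$, device $k$ uses $d$ channel uses to send
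\begin{equation}\label{eq:scheme}
x_k^{(t)}=\frac{a_t}{\gamma D}\sum_{z\in\cD_k}\nabla f(w^{(t)};z)+\sum_{j\ne k}r_{kj}^{(t)}+r_k^{(t)}.
\end{equation}
The pairwise masks are $r_{kj}^{(t)}=-r_{jk}^{(t)}\sim\cN(0,\sigma_t^2I/K)$. The local masks are $r_k^{(t)}\sim\cN(0,\min\{\sigma_t^2,1/K\}I)$. Apart from the antisymmetry, all masks are independent. The server takes a step of size $1/L$ using the gradient estimate $\gamma y^{(t)}/(Ka_t)+\nabla R(w^{(t)})$.

\subsection{Differential Privacy Analysis}
Let $\psi(v)=(v+(Kv+\nu)/m)^{-1}$ for the array, and $\psi(v)=1/v$ for the ideal eavesdropper. In both cases $\Lambda=E\psi(E/d)$.

\begin{lemma}[Privacy of Masked Transmission]\label{lem:dp}
Scheme \eqref{eq:scheme} is $\rho$-private whenever
\begin{equation}\label{eq:acct}
C\sum_{t=1}^Ta_t^2\big(1+\psi(\sigma_t^2)\big)\le\rho D^2.
\end{equation}
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:dp}.

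\subsection{Convergence Analysis and Power Allocation}
\begin{lemma}[Achievable Price]\label{lem:ach}
Under Assumption~\ref{as:loss}, the parameters of \eqref{eq:scheme} can be chosen so that the scheme is $\rho$-private, satisfies \eqref{eq:energy}, and has price at most $C\kappa^2\max\{1,\Gamma\}$.
\end{lemma}

\begin{IEEEproof}
Let $\lambda=1-1/(4\kappa)$, so that $\lambda^4\ge1-1/\kappa$ and $\sum_{j\ge0}\lambda^j=4\kappa$. For a signal energy $E_s\le E/4$, set
\begin{equation}
a_t^2=\frac{E_s}{4\kappa}\lambda^{2(T-t)},\qquad\sigma_t^2=\frac E{32\kappa d}\lambda^{T-t}.
\end{equation}
The gradient terms have total energy at most $E_s$. The masks have expected energy at most $2d\sum_t\sigma_t^2\le E/4$. Thus \eqref{eq:energy} follows from $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$.

We have $\psi(\epsilon v)\le\psi(v)/\epsilon$ for $0<\epsilon\le1$. The sum in \eqref{eq:acct} is therefore at most $E_s(1+32\kappa\Lambda/E)$, and the choice $E_s=\min\{E/4,cE/(\kappa\Gamma)\}$ ensures privacy.

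The pairwise masks cancel at the server. The gradient estimate is unbiased, with variance at most $2\gamma^2/(K^2a_t^2)$ per coordinate. Smoothness and the PL inequality then give, as in \cite[Lemma 4]{LS},
\[
e_{t+1}\le\Big(1-\frac1\kappa\Big)e_t+\frac{d\gamma^2}{LK^2a_t^2},\qquad e_t=\EE[F(w^{(t)})-F^*].
\]
Summing yields $e_{T+1}\le\lambda^{4T}e_1+16\kappa d\gamma^2/(\mu K^2E_s)$. The PL inequality bounds $e_1$ by $(\gamma+\|\nabla R(w^{(1)})\|)^2/(2\mu)$ for all data. For large $T$, the price is thus at most $1+32\kappa E/E_s$.
\end{IEEEproof}

\subsection{Optimality}
\begin{lemma}[Converse for All Protocols]\label{lem:conv}
Let a $\rho$-private aggregation protocol have price at most $\Phi$, where $\Phi\ge1$. If $p=2$, assume also that $\Phi^3\le c_0K^2E/d$. Then
\begin{equation}\label{eq:conv}
\Lambda\le C\,\Phi^p\big(\rho D^2+\Phi^{2p}E\big).
\end{equation}
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:conv}.

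Fix $\gamma$, $\mu$ and $L$. For each learning problem satisfying Assumption~\ref{as:loss}, take the infimum of $\max\{1,\Phi\}$ over all $\rho$-private protocols. Let $\Phi^*$ be the supremum of these values over the problems.

\begin{theorem}\label{thm:dp}
Let $\rho\le d/4$. For the ideal eavesdropper, and for the array under Assumption~\ref{as:fading},
\begin{equation}
c\min\Big\{\Gamma^{1/7},\Big(\frac{K^2E}d\Big)^{1/3}\Big\}\le\Phi^*\le C\kappa^2\max\{1,\Gamma\}.
\end{equation}
If in addition $KE\ge d$ and $\Gamma^3\le\Lambda/E$, then $\Phi^*\ge c\max\{1,\Gamma\}$.
\end{theorem}

\begin{IEEEproof}
The upper bound is Lemma~\ref{lem:ach}. Consider a $\rho$-private aggregation protocol of price at most $\Phi$, with $\Phi\ge1$. We may assume $c_0\le1/4$. If $\Phi^3>c_0K^2E/d$, the lower bound holds. Otherwise Lemma~\ref{lem:base}(b) and Lemma~\ref{lem:conv} both apply. Together they give $E+\Lambda\le C\Phi^{3p+1}\rho D^2$, and hence $\Gamma\le C\Phi^7$.

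For the last claim we may assume $\Gamma\ge1$. Then $\Lambda\ge E$, so $\Gamma\le2\Lambda/(\rho D^2)$. With $p=1$, inequality \eqref{eq:conv} gives $\Phi\ge c\min\{\Lambda/(\rho D^2),(\Lambda/E)^{1/3}\}\ge c\Gamma/2$.
\end{IEEEproof}

\begin{corollary}[Free-Privacy Region]\label{cor:free}
Consider a sequence of systems as in Theorem~\ref{thm:dp}, with $\kappa$ bounded and $K^2E/d\to\infty$. Then $\Phi^*$ is bounded if and only if
\begin{equation}\label{eq:free}
E+\Lambda=O(\rho D^2).
\end{equation}
\end{corollary}

The hypothesis $K^2E/d\to\infty$ says only that the non-private aggregation error vanishes. For an array with $m\le K$, condition \eqref{eq:free} has three regimes, governed by the aggregate SNR $KE/d$.
\begin{itemize}
\item If $m\lesssim\nu+KE/d$, the condition is $\rho D^2\gtrsim E$. The threshold of \cite{LS} survives, up to a constant, against the array and half of the devices.
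\item If $KE/d\le\nu\le m$, the condition is $\rho D^2\gtrsim mE/\nu$. The adversary keeps its full array gain, whatever the code and keys.
\item If $\nu\le KE/d\le m$, the condition is $\rho D^2\gtrsim md/K$. Within this range, lowering the SNR does not make privacy free.
\end{itemize}
Against the ideal eavesdropper, the condition is $\rho D^2\gtrsim E+d$. Each device must then hold at least of order $\sqrt{d/\rho}$ records, however many devices take part.

\section{Conclusions}\label{sec:end}
At low SNR, an order-optimal over-the-air protocol must expose some device's data to a bounded coalition that can observe its waveform. This rules out information-theoretic secure aggregation at bounded price. It also determines, up to constants, when zCDP is free against an eavesdropping coalition.

Several questions remain. The boundary of the free region is tight up to constants, but far outside it our bounds on the price differ polynomially. The constants in the converse are large and have not been optimized. Lemma~\ref{lem:conv} uses the group-privacy property of zCDP, and we do not claim it for general $(\epsilon,\delta)$-DP. Finally, the test vector of Lemma~\ref{lem:main} need not be efficiently computable, so security against computationally bounded adversaries is not excluded.

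\appendices

\section{Basic Facts and Proof of Lemma~\ref{lem:base}}\label{app:base}
We use four facts.

(F1) If $S$ has independent centered coordinates bounded by $s$ in absolute value, then $\EE\|\EE[S|O]\|^2\le2s^2I(S;O)$ for every $O$. This follows from Hoeffding's bound $\EE e^{\ip vS}\le e^{s^2\|v\|^2/2}$ and the variational inequality $\EE_P\phi\le\KL(P\|Q)+\ln\EE_Qe^\phi$.

(F2) Fix the data outside a set of $r$ devices. Changing the data inside the set changes the law of $(\omega,y)$ by at most $2r^2E$ in KL divergence. If the data inside the set are determined by a variable $\Xi$ independent of the keys and the noise, then $I(\Xi;y|\omega)\le r^2E/2$.

Indeed, by the chain rule, the divergence is half the expected energy of the change in the total input. By \eqref{eq:energy}, this energy is at most $4r^2E$. For the second claim, compare with the law in which the $r$ devices are silent. The energy of the change is then at most $r^2E$.

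(F3) $\KL(P\|Q')\le2\KL(P\|Q)+\Ren_2(Q\|Q')$. To see this, apply the variational inequality to $\phi=\ln(dQ/dQ')$.

(F4) Let $\theta$ be uniform on $\{\pm1\}^d$, and let $\xi$ be obtained by flipping its coordinates independently with probability $1/4$. Then every $O$ satisfies
\[
I(\theta;O)+I(\xi;O)\le\tfrac32I(\theta,\xi;O).
\]
This is the information form \cite{Nair} of the two-function hypercontractive inequality $\EE[\phi(\theta)\phi'(\xi)]\le\|\phi\|_{3/2}\|\phi'\|_{3/2}$ \cite{OD}.

\emph{Proof of Lemma~\ref{lem:base}.} Let $J^2=\Phi d/E$, so that the mean squared error is at most $J^2/K^2$. Let $\xi$ be uniform on $\{\pm1\}^d$.

(a) If $2J>K$, then $\Phi>1/4$. Otherwise, give the record $\xi/\sqrt d$ to every position of $r=\lceil2J\rceil$ devices, and set all other records to zero. The rescaled output estimates $\xi$ with mean squared error at most $dJ^2/r^2\le d/4$. By (F1) and (F2), $3d/8\le r^2E/2$. Since $E\le d/2$, this forces $r\ge2$, and so $r\le4J$. Hence $\Phi\ge3/64$.

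(b) Here $2J\le K$. Set $r=\lceil2JD\rceil$ records equal to $\xi/\sqrt d$ and the rest to zero. The output again carries at least $3d/8$ nats about $\xi$. Group privacy for the empty coalition bounds this information by $\rho r^2$. Since $\rho\le d/4$, we get $r\ge2$, and so $r\le4JD$. Thus $3d/8\le16\rho J^2D^2$, which gives the claim. \hfill$\square$

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}
(a) By scaling, take $s=1$. Let $V_v=vX+\mathsf B_v$ for $0\le v\le1$, where $\mathsf B$ is an independent Brownian motion. Let $\hat X_v=\EE[X|\cF,V_{[0,v]}]$. By the innovations theorem \cite{Kailath}, the vector
\[
G=V_1-\int_0^1\hat X_v\,dv=\mathsf B_1+\int_0^1(X-\hat X_v)\,dv
\]
is standard Gaussian conditionally on $\cF$. Duncan's identity \cite{Duncan} says that mutual information is half the integrated filtering error. Therefore
\[
\EE\ip GX=\int_0^1\EE\|X-\hat X_v\|^2dv=2I(X;V_1|\cF),
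\]
where we used that $V_1$ is a sufficient statistic for $X$.

(b) Let $\pi$ be the conditional law of $\xi$ given $\cF$, and suppress $\cF$ in $b$. Take $v=b(\xi')$ in \eqref{eq:test} and keep only the term $\xi=\xi'$. This gives $\|b(\xi')\|^2\le2\ln(1/\pi(\xi'))$, so $\EE\|b\|^2\le2H(\xi|\cF)\le2d$.

If $G$ is admissible in the definition of $W$, then $b=\EE[G|\xi,\cF]$ is a test vector by Jensen's inequality, and $\EE\ip bX=\EE\ip GX$. The last bound is the Cauchy--Schwarz inequality.

(c) For $\lambda>0$, let
\[
U(\xi')=\lambda\ip{b(\xi')}V-\tfrac12\lambda^2s^2\|b(\xi')\|^2.
\]
The posterior of $\xi$ has nonnegative KL divergence from the law proportional to $\pi e^U$. Hence
\[
I(\xi;V|\cF)\ge\EE U(\xi)-\EE\ln\sum_{\xi'}\pi(\xi')e^{U(\xi')}.
\]
The first term is at least $\lambda\Delta-\lambda^2s^2d$. In the second, move the expectation over $Z'$ inside the logarithm by Jensen's inequality. Then apply \eqref{eq:test} with $v=\lambda X$. This bounds the second term by $\lambda^2\EE\|X\|^2/2$. Optimizing over $\lambda$ completes the proof. \hfill$\square$

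\section{Proof of Lemma~\ref{lem:main}}\label{app:main}
We choose $C_1$ large and then $c_0$ small in terms of $C_1$. The constants $c_2,c_3$ below depend on neither choice.

\emph{Step 0: Parameters.} Let $J^2=\Phi d/E$ and $q=\lceil C_1\Phi^p\rceil$. By \eqref{eq:cond}, $J^2\ge\Phi^{3p+1}/c_0\ge q^3$. Set
\[
(M,n)=\begin{cases}(\lceil8J^2/q^2\rceil,\ 1),&p=1,\\(q,\ \lceil\sqrt8J/q^{3/2}\rceil),&p=2.\end{cases}
\]
In both cases $M\ge2$ and
\begin{equation}\label{eq:size}
8J^2\le Mq^2n^2\le32J^2.
\end{equation}
The data occupy $Mqn$ devices. For $p=1$, this number is at most $16J^2/q\le16K/C_1$. For $p=2$, it is at most $\sqrt{32M}\,J\le8\sqrt{C_1c_0}\,K$. Both are at most $K/2$.

Let $\iota=q^2n^2E/2$. For $p=1$ we have $\iota\le2C_1^2c_0d$. For $p=2$, \eqref{eq:size} gives
\begin{equation}\label{eq:iota}
\iota\le\frac{16\Phi d}M\le\frac{16d}{C_1\Phi}.
\end{equation}
In both cases $\iota\le d/32$.

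\emph{Step 1: Some group has a wide waveform.} For group $l$, let $\Xi_l$ collect its center and cluster vectors. Let $S_l$ be $q$ times the sum of its cluster vectors, and let $A_l$ be the sum of its waveforms. The rescaled output estimates $\sum_lS_l$ with mean squared error at most $dJ^2$.

Write the uplink noise as $Z=\sum_{l=1}^MZ^l$, with independent $Z^l\sim\cN(0,I_N/M)$. Let $y^l=A_l+Z^l$ and $\cH=(\omega,y^1,\dots,y^M)$. Given $\omega$, the sequence $y$ is a causal function of the $y^l$, because the idle devices have known data. The likelihood of $(y^l)_l$ is therefore a product of $M$ factors, of which the $l$-th depends on the data only through $\Xi_l$. The groups are thus independent given $\cH$, and
\[
\sum_l\EE\|S_l-\EE[S_l|\cH]\|^2\le dJ^2.
\]
By \eqref{eq:size}, some term is at most $dq^2n^2/8$. Fix such an $l$.

Distinct clusters in a group have coordinatewise correlation $1/4$, so $\EE\|S_l\|^2\ge dq^2n^2/4$. This also holds when $n=1$. Hence $\EE\|\EE[S_l|\cH]\|^2\ge dq^2n^2/8$. Fact (F1) with $s=qn$ gives $I(\Xi_l;\cH)\ge d/16$.

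We now separate the part of $\cH$ that is fed back from the part that is not. Define
\begin{align*}
\cF&=(\omega,(\Xi_j)_{j\ne l},y),\qquad V=A_l+\frac{MZ^l-Z}{M-1},\\
\tilde Z&=\Big(Z^j-\frac{Z-Z^l}{M-1}\Big)_{j\ne l}.
\end{align*}
The Gaussian vectors $Z$, $MZ^l-Z$ and $\tilde Z$ are mutually independent. The noise in $V$ has variance $1/(M-1)$ per entry and is independent of the data, the keys and $y$.

The variable $\cF$ determines all waveforms outside group $l$, and hence it determines $A_l+Z$. Together with $V$, it determines
\[
y^l=\frac{(M-1)V+A_l+Z}M
\]
and $Z-Z^l$. So $\cH$ is a function of $(\cF,V,\tilde Z)$. By (F2),
\begin{equation}\label{eq:side}
I(\Xi_l;\cF)\le\iota.
\end{equation}
It follows that $I(A_l;V|\cF)=I(\Xi_l;V|\cF)\ge d/16-\iota\ge d/32$. Lemma~\ref{lem:width}(a) now gives $W(A_l|\cF)\ge d/(16\sqrt M)$.

\emph{Step 2: Some cluster has a wide waveform.} By the triangle inequality and \eqref{eq:size}, some cluster of group $l$ has a total waveform $A$ with
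\begin{equation}\label{eq:cluster}
W(A|\cF)\ge\frac d{16n\sqrt M}\ge\frac q{91}\sqrt{\frac{dE}\Phi}.
\end{equation}
Let $\xi$ be its vector and $\theta$ its center. Then $A$ is a function of $(\xi,\cF)$, and $\EE\|A\|^2\le q^2E$.

\emph{Step 3: The width survives revealing the center.} We claim that
\begin{equation}\label{eq:w}
W(A|\cF,\theta)\ge W_0:=c_3\,q\sqrt{dE/\Phi^p}.
\end{equation}
For $p=1$, this is \eqref{eq:cluster}. For $p=2$, let $V'=A+sZ''$, where $s^2=q^2E/d$ and $Z''$ is fresh standard Gaussian noise. Parts (b) and (c) of Lemma~\ref{lem:width} give
\[
I(\xi;V'|\cF)\ge\frac{W(A|\cF)^2}{6q^2E}\ge\frac{c_2d}\Phi,\qquad c_2=\frac1{6\cdot91^2}.
\]
Let $O=(\cF,V')$. By (F4) and the chain rule,
\begin{align*}
I(\xi;O|\theta)&\ge I(\xi;O)-\tfrac12I(\theta,\xi;O)\\
&=\tfrac12I(\xi;O)-\tfrac12I(\theta;O|\xi).
\end{align*}
Given $(\xi,\cF)$, the vector $V'$ is independent of $\theta$. Thus \eqref{eq:side} gives $I(\theta;O|\xi)\le\iota$, and it also gives $I(\xi;\cF|\theta)\le\iota$. Using \eqref{eq:iota} with $C_1$ large, we obtain
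\[
I(\xi;V'|\cF,\theta)\ge\frac{c_2d}{2\Phi}-\frac32\iota\ge\frac{c_2d}{4\Phi}.
\]
The left side equals $I(A;V'|\cF,\theta)$. Lemma~\ref{lem:width}(a) now proves \eqref{eq:w} with $c_3=c_2/2$.

\emph{Step 4: One part of the cluster reads the other.} For independent uniform signs $\epsilon_j$ indexed by the devices of the cluster,
\[
\EE\Big\|\sum_j\epsilon_jx_j\Big\|^2=\sum_j\EE\|x_j\|^2\le qE.
\]
So the cluster has a fixed partition $\cC'\cup\cC''$ whose total waveforms $A'$ and $A''$ satisfy $\EE\|A'-A''\|^2\le qE$. If $C_1\ge128/c_3^2$, then $\sqrt{2dqE}\le W_0/8$.

Lemma~\ref{lem:width}(b) gives $W(A''-A'|\cF,\theta)\le W_0/8$. Since $A=2A'+(A''-A')$, we get $W(A'|\cF,\theta)\ge7W_0/16$.

The variable $\cG=(\theta,y,\omega_{\cC'})$ is a function of $(\cF,\theta)$, so $W(A'|\cG)\ge7W_0/16$. Moreover, $A'$ is a function of $(\xi,\cG)$. By Lemma~\ref{lem:width}(b), there is a test vector $b$ for $(\xi,\cG)$ with $\EE\ip b{A'}\ge3W_0/8$. By the Cauchy--Schwarz inequality,
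\[
\EE\ip b{A''}\ge3W_0/8-\sqrt{2dqE}\ge W_0/4.
\]
Some $k\in\cC''$ therefore has $\EE\ip b{x_k}\ge W_0/(4q)$. This is \eqref{eq:corr} with $c_1=c_3/4$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:dp}}\label{app:dp}
Fix a coalition, and let $h\ge K/2$ be the number of devices outside it. Consider one channel use. Write $\sigma^2$ for its mask parameter, and let $\sigma_0^2=\min\{\sigma^2,1/K\}$. Given the coalition's keys and its past observations, the masks of the $h$ devices are Gaussian with covariance
\[
\Sigma=\frac{h\sigma^2}K\Pi+\sigma_0^2I_h,
\]
where $\Pi$ is the projection orthogonal to the all-ones vector.

Shift the input of one of these devices, say $k$, by $\delta$. We bound the resulting order-$\alpha$ divergence by $\alpha\delta^2\mathcal J/2$ in three ways. Each reveals additional variables to the adversary, which cannot lower the divergence.

(i) Reveal all inputs. Then we may take $\mathcal J=(\Sigma^{-1})_{kk}$, and
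\[
(\Sigma^{-1})_{kk}\le\frac K{h\sigma^2}+\frac1{h\sigma_0^2}\le2+\frac4{\sigma^2}.
\]
This suffices for the ideal eavesdropper.

(ii) Except with probability $KBe^{-m/8}$, all fading vectors satisfy $\|g\|^2\le2m$. If $\nu>0$, revealing all masks then gives $\mathcal J\le1+2m/\nu$.

(iii) Suppose that $m\le K/100$. Let $\mathsf G$ be the $m\times h$ fading matrix of the $h$ devices. Then $\mathsf G\Pi\mathsf G^{\sf T}$ is Wishart with $h-1$ degrees of freedom. The square root of its least eigenvalue is at least $\sqrt{h-1}-\sqrt m-v$, except with probability $e^{-v^2/2}$ \cite{DS}. Take $v=\sqrt K/10$. The least eigenvalue is then at least $K/8$ in all blocks, except with probability $Be^{-K/200}$.

Reveal the local masks. The remaining noise in $y_i$ is $Z_i$. The remaining noise in $u_i$ is independent of $Z_i$ and has covariance at least $(\nu+K\sigma^2/16)I$. Therefore
\[
\mathcal J\le1+\frac{2m}{\nu+K\sigma^2/16}.
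\]

By Assumption~\ref{as:fading}, the exceptional events have total probability at most $\beta$. Use (iii) if $m\le K/100$, and the better of (i) and (ii) otherwise. In either case $\mathcal J\le C(1+\psi(\sigma^2))$.

Given the past, changing one record shifts the inputs of iteration $t$ by a vector of norm at most $2a_t/D$. Adaptive composition of zCDP gives \eqref{eq:acct}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
If $\Phi^{3p}>c_0d/E$, then \eqref{eq:conv} follows from $\Lambda\le d$. Otherwise, apply Lemma~\ref{lem:main}. Let the coalition $\cC$ be the selected cluster without device $k$. Then $\cC'\subseteq\cC$ and $|\cC|\le K/2$.

\emph{Step 1: The coalition observes much information.} For the array, subtract the coalition's waveforms and apply a matched filter:
\[
\hat x_i=\frac{\ip{g_{k,i}}{u_i-\sum_{j\in\cC}g_{j,i}x_{j,i}}}{\|g_{k,i}\|^2}=x_{k,i}+\zeta_i+\hat Z_i.
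\]
Given the fading, the $\hat Z_i$ are independent Gaussians of variance $\nu/\|g_{k,i}\|^2$, and
\[
\zeta_i=\sum_{j\notin\cC\cup\{k\}}\frac{\ip{g_{k,i}}{g_{j,i}}}{\|g_{k,i}\|^2}\,x_{j,i}.
\]
The fading is independent of the data, the keys, $y$ and the waveforms. Below, $\EE_g$ denotes expectation with the fading held fixed.

By Assumption~\ref{as:fading}, with probability at least $0.99$ we have $\|g_{k,i}\|^2\ge m/2$ for all $i$. Condition on any such $g_k$. Averaged over the other fading vectors, $\EE_g\|\zeta\|^2$ is at most $2KE/m$. It is therefore at most $20KE/m$ with probability at least $0.9$. The quantity $\EE_g\ip b\zeta$ is an odd function of the other fading vectors, so it is nonnegative with probability at least $1/2$.

These three properties hold together with probability at least $0.99\cdot0.4>\beta$. Fix a realization that has all three and lies outside the exceptional set of $\cC$. Apply Lemma~\ref{lem:width}(c) with $X=x_k+\zeta$ and $s^2=2\nu/m$. By \eqref{eq:corr},
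\begin{equation}\label{eq:low}
I(\xi;\hat x|\cG)\ge\frac{c_1^2dE/\Phi^p}{2(2E+40KE/m+4d\nu/m)}\ge\frac{c\Lambda}{\Phi^p}.
\end{equation}
For the ideal eavesdropper, take $\hat x=x_k$. Lemma~\ref{lem:width}(c) then gives $I(\xi;\hat x|\cG)\ge c\Lambda/\Phi^p$ directly.

\emph{Step 2: Privacy allows little information.} Let $O=(\omega_\cC,y,\hat x)$, and let $\Theta$ collect $\theta$ and all other cluster vectors. Given $\theta$, the vector $\xi$ is independent of $\Theta$. Hence $I(\xi;\hat x|\cG)\le I(\xi;O|\Theta)$.

Fix $\Theta$. Let $P_{v,v'}$ be the law of $O$ when the coalition's records equal $v/\sqrt d$ and those of device $k$ equal $v'/\sqrt d$. The law $P_{0,0}$ does not depend on $\xi$. By (F3),
\begin{align*}
I(\xi;O|\Theta)&\le\EE\,\KL(P_{\xi,\xi}\|P_{0,0})\\
&\le\EE\big[2\KL(P_{\xi,\xi}\|P_{0,\xi})+\Ren_2(P_{0,\xi}\|P_{0,0})\big].
\end{align*}
The coalition's waveforms have been removed from $\hat x$. Under $P_{\xi,\xi}$ and $P_{0,\xi}$, the variable $O$ is therefore the same function of $(\omega,y)$ and of independent noise. By (F2), the first divergence is at most $2q^2E$.

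Under $P_{0,\xi}$ and $P_{0,0}$, the variable $O$ is the same function of the view. The data differ only in the $D$ records of device $k\notin\cC$. By group privacy, the second divergence is at most $2\rho D^2$.

Combining these bounds with Step 1 gives
\[
c\Lambda/\Phi^p\le4q^2E+2\rho D^2.
\]
Since $q\le2C_1\Phi^p$, this is \eqref{eq:conv}. \hfill$\square$

\end{document}
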